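# Single-Peaked Rewards Are as Good as Invertible Ones in Online Resource Allocation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decision-maker repeatedly divides a budget among $K$ entities. Each entity returns a known function of its budget and of a hidden scalar state with unknown distribution. If this function is invertible, every reward reveals the state. If it is not, the existing general method for continuous budgets assumes Lipschitz dependence on the budget, discretizes, and has regret $\tilde O(T^{2/3})$.

We show that invertibility is unnecessary when rewards are strictly single-peaked in the state. Regret $\tilde O(K\sqrt T)$ is then achievable for every budget set, every set of constraints and every state distribution, with no regularity in the budget. Up to logarithmic factors, this is the minimax regret of a learner who sees the states. The shape condition is sharp, since three strictly monotone pieces can force regret $\Omega(T^{2/3})$.

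For single-peaked rewards that have flat parts but are Lipschitz in the state, we obtain the same rate with a UCB algorithm that calls an approximation oracle once per round. Its gap-dependent regret is polylogarithmic and does not depend on the number of arms.

**Keywords:** resource allocation, correlated bandits, minimax regret

## 1 INTRODUCTION

### 1.1 Background and Motivation

In many allocation problems the response of each entity is known, but its operating conditions are not. An ALOHA access point with $x$ existing users and $a$ new ones may have throughput $0.2(x+a)e^{-0.2(x+a)}$. The controller knows this formula and measures the throughput, but it does not see $x$. The rewards of different budgets are correlated because they depend on the same state.

Gupta, Zuo, Joe-Wong, Joshi and Yağan [1] exploit such correlations through *pseudo-rewards*, which bound the reward of one budget given the reward of another. For continuous budgets they distinguish two cases.

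- With invertible rewards, the state can be recovered and no exploration is needed.
- With non-invertible rewards, they return to the discretization of Zuo and Joe-Wong [2], whose guarantee is $\tilde O(T^{2/3})$.

The conclusion of [2] also raises the question of how much can be gained from what a reward reveals about the state.

The basic way for invertibility to fail is a peak: a low throughput can mean an idle channel or a congested one. Each budget confuses different pairs of states, so no single budget can evaluate the others. We ask how much regret this ambiguity costs.

### 1.2 Main Contributions

**One peak costs only logarithmic factors.** For strictly single-peaked rewards we prove regret $O(K\sqrt T\log^{3/2}(KT))$ (Theorem 1). The budget set can be infinite and of any dimension. The reward functions of different budgets can be unrelated to one another and arbitrarily steep. The proof replaces the pseudo-reward inequality by an exact identity that combines several budgets.

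**An index policy for censored rewards.** Saturation creates flat parts, on which a reward hides a whole interval of states. For $L$-Lipschitz single-peaked rewards, a UCB policy has regret $\tilde O(KL\sqrt T)$, and regret $\tilde O(K^2L^2/\Delta)$ when the gap is $\Delta$ (Theorem 2). The key step is a potential inequality for graph Laplacians with logarithmic dependence on the dimension.

**Lower bounds.** Regret $\Omega(K\sqrt T)$ is unavoidable even when the states are observed. Allowing a third monotone piece, or flat parts without a Lipschitz bound, raises the regret to $\Omega(T^{2/3})$ (Theorem 3).

### 1.3 Related Works

Bandits driven by a latent random source were introduced in [3] and generalized in [4]. The combinatorial version [1] has regret $C\cdot O(\log T)+O(1)$, where $C$ counts the competitive base arms. Both terms can grow with the number of budget levels. Methods that use only Lipschitz continuity in a $d$-dimensional action have exponent $(d+1)/(d+2)$ [5].

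Faster rates are known under assumptions on how rewards depend on the *budget*. These include linear and concave returns [6, 7], known or parametric success curves [8, 9], convex inventory costs [10], and means that are unimodal in the action [11]. Our assumption concerns only the *state*. The censored-feedback bounds of [12] grow polynomially with the size of the state's support. To our knowledge, no earlier result gives a square-root rate for arbitrary single-peaked families.

Several of our tools have precedents.

- The alternating construction in Lemma 1 is related to the classical paths used to represent functions as sums $u(x)+v(y)$ [13].
- Lemma 2 uses Fenwick's binary indexing [14]. The peeling in Lemma 3 resembles the spanner bundles of [15].
- Section 5 follows optimistic linear bandits [16, 17], with a regression on distribution functions as in [18].
- Lemma 4 is related to lower bounds for two-query locally decodable codes [19], to Cayley graph sparsification [20], and to localization of electrical flows [21, 22]. Its first step is of the kind found in Markov type inequalities [23] and the quantum union bound [24].
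- Theorem 3 uses the change of measure of [25]. Its last part adapts the posted-price lower bound of [26].

## 2 PROBLEM SETUP

### 2.1 Online Resource Allocation

Let $\mathcal A$ be any set of budgets and $\mathcal F\subseteq\mathcal A^K$ any nonempty set of feasible allocations. The functions $f_k:\mathcal A\times[0,1]\to[0,1]$ are known, as is the horizon $T\ge2$.

The state vectors $X_t\in[0,1]^K$ are i.i.d. over rounds. Their law is unknown and arbitrary, so it may have atoms and dependent coordinates. Write $\nu_k$ for its $k$th marginal.

In round $t$ the learner chooses $S_t=(a_{1,t},\dots,a_{K,t})\in\mathcal F$ and observes $f_k(a_{k,t},X_{k,t})$ for every $k$. Define
$$r(S)=\sum_k\mathbb E f_k(a_k,X_k),\qquad \mathrm{opt}=\sup_{S\in\mathcal F}r(S),$$
$$\mathrm{Reg}_\alpha(T)=\alpha T\,\mathrm{opt}-\mathbb E\sum_{t\le T}r(S_t).$$
We omit the subscript when $\alpha=1$.

### 2.2 Single-Peaked Rewards

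**Definition 1 (Single-peaked).** A continuous function $g:[0,1]\to[0,1]$ is *single-peaked* if, for some $m\in[0,1]$, it is nondecreasing on $[0,m]$ and nonincreasing on $[m,1]$. It is *strictly* single-peaked if both monotonicities are strict. An instance has either property if, for every $(k,a)$, one of $f_k(a,\cdot)$ and $1-f_k(a,\cdot)$ has it. We call that function $g_{k,a}$.

Peaks, valleys and monotone rewards may therefore be mixed. After rescaling, the ALOHA and water-filling rewards of [1] are strictly single-peaked. Observing or estimating $g_{k,a}$ is equivalent to doing so for $f_k(a,\cdot)$.

**Definition 2 (Chain).** A *chain starting at $\sigma$* is a family of intervals
$$I(s)=[l(s),\,l(s)+s]\subseteq[0,1],\qquad \sigma\le s\le1,$$
that increases under inclusion. The *entry time* of $x$ is $\tau(x)=\min\{s\ge\sigma:x\in I(s)\}$.

Both endpoints of a chain are monotone and continuous in $s$, and $I(s)=\{\tau\le s\}$.

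Suppose $g$ is strictly single-peaked. As $y$ goes from $\min g$ to $\max g$, the length of $\{g\ge y\}$ decreases continuously and strictly from $1$ to $0$. The nonempty sets $\{g\ge y\}$, which we call *level sets*, thus form a chain starting at $0$. Its entry time is the length of $\{g\ge g(x)\}$. So playing a budget reveals the entry time of the state into that budget's chain.

## 3 PROPOSED ALGORITHM

This section treats strictly single-peaked instances. Its three lemmas are proved in Section 4.2.

### 3.1 An Exact Substitute for Pseudo-Rewards

Since $\mathbb E g(X)=\int_0^1\Pr(g(X)\ge y)\,dy$, it suffices to estimate probabilities of intervals. Two chains determine the probability of every interval that lies between them.

**Lemma 1 (Splitting).** Let $I^-$ and $I^+$ be chains starting at $\sigma$. Let $J$ be a closed interval of length $\sigma$ with $l^-(\sigma)\le\min J\le l^+(\sigma)$. There are Borel sets $\Sigma^-,\Sigma^+\subseteq(\sigma,1]$ such that, for every $x\in[0,1]$,
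$$\mathbb 1\{x\notin J\}=\mathbb 1\{\tau^-(x)\in\Sigma^-\}+\mathbb 1\{\tau^+(x)\in\Sigma^+\}.\tag{1}$$

If one budget's chain were always leftmost and another's always rightmost, playing those two would evaluate all the rest. In general chains cross, and every budget can be extreme at some length. The next construction handles this.

### 3.2 Probing a Set of Budgets

Set
$$\Lambda=\lceil\ln(10KT^4)\rceil,\quad M=\lceil\sqrt T\rceil,\quad N=8M\Lambda,\quad \epsilon=2/M,\quad D=\lceil\log_2((2N+1)^2+1)\rceil.$$

The algorithm begins by playing any fixed allocation for $N$ rounds. Each reward has at most two preimages, and we record them as *candidates* for that entity. Let $\#_k(J)$ be the number of entity $k$'s candidates in a set $J$, counted with multiplicity. We will show that, with high probability,
$$\nu_k(J)\le \frac{2\,\#_k(J)}N+\epsilon\qquad\text{for every $k$ and every interval }J.\tag{2}$$

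For a given entity, two intervals are in the same *class* if they contain the same candidates. There are at most $(2N+1)^2$ classes. The set difference of two intervals is a union of at most two intervals. Hence, under (2), probabilities within a class differ by at most $2\epsilon$. A set $\mathcal B$ of budgets *covers* a class if some member of $\mathcal B$ has a level set in it.

**Lemma 2 (Probe).** Fix $k$, its candidates, and a finite nonempty $\mathcal B\subseteq\mathcal A$. Without knowing $\nu_k$, one can construct:

- a random label $H$, independent of the state, that determines a budget $b_H\in\mathcal B$;
- for each class $c$ covered by $\mathcal B$, a function $Z_c$ of $H$ and $f_k(b_H,X_k)$.

If (2) holds, these satisfy
$$|\mathbb E Z_c-(1-\nu_k(J))|\le18D\epsilon\quad\text{for all }J\in c,\qquad \mathbb E Z_c^2\le64D^2.$$

Write $\pi_{k,\mathcal B}$ for the law of $b_H$. The constraints may prevent us from running a chosen probe on every entity at once. A suitable mixture of probes can always be run.

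**Lemma 3 (Joint design).** For every finite nonempty $\mathcal G\subseteq\mathcal F$ there are a distribution $p$ on $\mathcal G$ and, for each $k$, probability weights $(\lambda_{k,\mathcal B})_{\mathcal B}$ with the following properties.

1. The $k$th marginal of $p$ is $\sum_{\mathcal B}\lambda_{k,\mathcal B}\,\pi_{k,\mathcal B}$.
2. With $u_k(a)=\sum_{\mathcal B\ni a}\lambda_{k,\mathcal B}$, every $S\in\mathcal G$ satisfies $\sum_k u_k(a_k)^{-1/2}\le2K$.

### 3.3 The Chain Elimination Algorithm

Since $C[0,1]$ is separable, we may replace $\mathcal F$ by a countable subset that has the same value of opt under every state distribution.

After the first $N$ rounds, give each allocation a *signature*. For each $k$, it records whether $g_{k,a_k}$ is $f_k$ or $1-f_k$, and the value of $\lfloor Tg_{k,a_k}(x)\rfloor$ at each candidate $x$. Let the finite set $\mathcal G_1$ contain one allocation for each signature that occurs.

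Then run the following phases $j=1,2,\dots$ until round $T$.

1. Apply Lemma 3 to $\mathcal G_j$.
2. For $8\Lambda4^j$ rounds, play an independent draw from $p$. For each $k$, also draw $(\mathcal B,H)$ from its conditional law given $b_H=a_k$, in the experiment that draws $\mathcal B\sim\lambda_k$ and runs its probe. By property 1, each entity's data have exactly the law of that experiment.
3. Let $v_k(c)$ be the $\lambda_k$-probability that $\mathcal B$ covers $c$. When $v_k(c)>0$, record $Z_c/v_k(c)$ in rounds where $\mathcal B$ covers $c$, and $0$ in the other rounds. Split the rounds into $8\Lambda$ equal groups, and let $\hat Z_{k,c}$ be a median of the group averages.
4. For $g=g_{k,a}$, estimate $\mathbb Eg(X_k)$ by $\int_0^{\max g}(1-\hat Z_{k,c(y)})\,dy$, where $c(y)$ is the class of $\{g\ge y\}$. This gives an estimate $\hat r(S)$ for every $S\in\mathcal G_j$.
5. Put $e_j=KD(32\cdot2^{-j}+18\epsilon)$. Let $\mathcal G_{j+1}$ consist of the allocations in $\mathcal G_j$ whose estimate is within $2e_j$ of the largest.

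## 4 REGRET BOUNDS AND ANALYSIS

### 4.1 Main Result

**Theorem 1.** On every strictly single-peaked instance, Chain Elimination satisfies
$$\mathrm{Reg}(T)=O\big(K\sqrt T\,\log^{3/2}(KT)\big).$$
The implied constant is absolute. It does not depend on $\mathcal A$, $\mathcal F$, the reward functions or the state distribution.

### 4.2 Proofs

**Proof of Lemma 1.** Call a closed interval of length $s\ge\sigma$ *enclosed* if its left endpoint lies in $[l^-(s),l^+(s)]$. We construct enclosed intervals $J_0=J,J_1,J_2,\dots$.

Suppose $J_i=[x,y]$ is enclosed and has length $s$. The right endpoint of $I^-(s)$ is at most $y$, and that of $I^-(1)$ is $1$. By continuity there is $s'\ge s$ with
$$P_i:=I^-(s')=[x',y],\qquad x'\le l^-(s)\le x.$$
Symmetrically, there is $s''\ge s$ with
$$Q_i:=I^+(s'')=[x,y'],\qquad y'\ge y.$$

Set $J_{i+1}=[x',y']$. Its length $\bar s$ is at least $s'$ and at least $s''$. Hence $l^-(\bar s)\le x'$, and the right endpoint of $I^+(\bar s)$ is at least $y'$. So $J_{i+1}$ is enclosed.

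We have $P_i\cap Q_i=J_i$ and $P_i\cup Q_i=J_{i+1}$. It follows that all three sequences increase, that $\bigcup_iJ_i=\bigcup_iP_i$, and that
$$\mathbb 1_{J_i}+\mathbb 1_{J_{i+1}}=\mathbb 1_{P_i}+\mathbb 1_{Q_i}.$$
Subtract this identity for $i=2j$ from the one for $i=2j+1$:
$$\mathbb 1_{J_{2j+2}}-\mathbb 1_{J_{2j}}=\mathbb 1_{P_{2j+1}\setminus P_{2j}}+\mathbb 1_{Q_{2j+1}\setminus Q_{2j}}.$$
Summing over $j\ge0$ shows that $[0,1]\setminus J$ is the disjoint union of
$$\Big([0,1]\setminus\bigcup_iP_i\Big)\cup\bigcup_j(P_{2j+1}\setminus P_{2j})\qquad\text{and}\qquad\bigcup_j(Q_{2j+1}\setminus Q_{2j}).$$
Membership in the first set is a Borel function of $\tau^-$, and that set avoids $I^-(\sigma)\subseteq P_0$. The same holds for the second set with $\tau^+$ and $I^+(\sigma)\subseteq Q_0$. This proves (1). ∎

**Proof of Lemma 2.** Drop the index $k$, and write $I_b,l_b,\tau_b$ for the chain of budget $b$. In each covered class, choose one level set of a member of $\mathcal B$ as a representative. List the distinct lengths of the representatives, together with $1$, as
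$$1=s_0>s_1>\dots>s_n,\qquad n<2^D.$$

*Step 1: Extreme chains with few pieces.* Let $b_i\in\mathcal B$ minimize $l_b(s_i)$, and put $E_i=I_{b_i}(s_i)$. The endpoints of $E_i$ are $\min_bl_b(s_i)$ and $\min_b(l_b(s_i)+s_i)$. By monotonicity of the endpoints, $E_0\supseteq E_1\supseteq\cdots\supseteq E_n$.

For $i\ge1$, let $i'<i$ be obtained by clearing the lowest nonzero binary digit of $i$. The continuous function $l_{b_i}-l_{b_{i'}}$ is nonpositive at $s_i$ and nonnegative at $s_{i'}$. The two chains therefore coincide at some $s_i^*\in[s_i,s_{i'}]$. Split $E_{i'}\setminus E_i$ into two *bands*:
$$\{s_i<\tau_{b_i}\le s_i^*\},\ \text{owned by }b_i,\qquad\qquad\{s_i^*<\tau_{b_{i'}}\le s_{i'}\},\ \text{owned by }b_{i'}.$$

Define a chain $I_i^-$ starting at $s_i$ recursively. It follows $I_{b_i}$ on $[s_i,s_i^*]$, then $I_{b_{i'}}$ on $[s_i^*,s_{i'}]$, and then $I_{i'}^-$. The chain $I_0^-$ consists of $[0,1]$ alone.

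The recursion takes at most $D$ steps. Thus $[0,1]\setminus E_i$ is a disjoint union of at most $2D$ bands. On each of them, the entry time of $I_i^-$ equals the entry time of the band's owner.

Repeat the construction with maximizers of $l_b(s_i)$. This gives chains $I_i^+$ and a second collection of bands. We treat bands with different indices as distinct.

*Step 2: Decomposing a representative.* A representative $J$ of length $s_i$ lies between $I_i^-(s_i)$ and $I_i^+(s_i)$. Lemma 1 gives
$$\mathbb 1\{x\notin J\}=\sum_{H\in\mathcal H(J)}\mathbb 1\{x\in\Omega_{J,H}\}.\tag{3}$$
Here $\mathcal H(J)$ is a collection of at most $4D$ bands and $\Omega_{J,H}\subseteq H$. Membership in $\Omega_{J,H}$ is determined by the reward of the owner $b_H$.

*Step 3: Sampling a band.* Indices $i$ with the same lowest nonzero digit have disjoint ranges $(i',i]$, and hence disjoint sets $E_{i'}\setminus E_i$. Each point therefore lies in at most $D$ bands of each collection. There are at most $2N$ candidates, so $\sum_H\#(H)\le4DN$.

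Choose band $H$ with probability $q_H=\#(H)/(4DN)$ and play its owner. Assign any remaining probability to a dummy label with an arbitrary budget in $\mathcal B$.

Call a band *heavy* if $\#(H)\ge\epsilon N$. A band is a union of at most two intervals. By (2), a heavy band has $\nu(H)\le4\#(H)/N=16Dq_H$, and any other band has $\nu(H)\le4\epsilon$.

For the class $c$ with representative $J$, set
$$Z_c=\mathbb 1\{X\in\Omega_{J,H}\}/q_H$$
if the chosen $H$ is a heavy member of $\mathcal H(J)$, and $Z_c=0$ otherwise. Then $\mathbb EZ_c^2\le4D\cdot16D$. By (3), the mean of $Z_c$ is within $4D\cdot4\epsilon$ of $1-\nu(J)$. Passing to another member of the class adds at most $2\epsilon$. ∎

**Proof of Lemma 3.** Only the finitely many budgets that occur in $\mathcal G$ matter. Let $\mathcal U$ be the set of vectors $u$ arising from pairs $(p,\lambda)$ with property 1. It is compact and convex. We claim that for every distribution $q$ on $\mathcal G$, some $u\in\mathcal U$ satisfies
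$$\mathbb E_{S\sim q}\sum_ku_k(a_k)^{-1/2}\le2K.\tag{4}$$

Take $p=q$ and decompose each marginal $q_k$ as follows. Start with the residual measure $q_k$. Let $\mathcal B$ be its support, and subtract the largest multiple $\lambda_{k,\mathcal B}\pi_{k,\mathcal B}$ that leaves it nonnegative. Repeat with the new residual. The support shrinks at each step, so the process ends with residual zero, and the weights sum to one.

For $a$ in the support of $q_k$, the number $u_k(a)$ is the total mass subtracted by the time $a$ leaves the support. All budgets with $u_k(a)\le v$ have therefore been exhausted using total mass at most $v$. This means
$$\Pr_{a\sim q_k}(u_k(a)\le v)\le v\qquad\text{for all }v\in[0,1].$$
Hence $\mathbb E\,u_k(a)^{-1/2}\le\int_0^1v^{-1/2}dv=2$, which proves (4).

For $\gamma>0$, the function $\mathbb E_{S\sim q}\sum_k(u_k(a_k)+\gamma)^{-1/2}$ is continuous, convex in $u$ and linear in $q$. By the minimax theorem, a single $u\in\mathcal U$ makes it at most $2K$ for all $q$. Let $\gamma\downarrow0$ and take a convergent subsequence in $\mathcal U$ to obtain property 2. ∎

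**Proof of Theorem 1.** If $N\ge T$, the regret is at most $KN$, which is within the claimed bound. Assume $N<T$, so that $D=O(\log T)$.

*The candidates.* Fix $k$. Represent its first $N$ states as the quantile function of $\nu_k$ applied to independent uniform variables. Split $[0,1]$ into $M$ equal cells. By a Chernoff bound, every cell receives at least $4\Lambda$ of these variables, except with probability $Me^{-\Lambda}$.

The preimage of an interval $J$ under the quantile function is an interval of length $\nu_k(J)$. It contains at least $M\nu_k(J)-2$ cells. Every true state is a candidate, so $\#_k(J)\ge4\Lambda(M\nu_k(J)-2)$. This is (2), which we now assume.

*The signatures.* Let $g$ and $g'$ be the $k$th functions of two allocations with the same signature. The set $\{g\ge y+1/T\}\setminus\{g'\ge y\}$ contains no candidate, so its probability is at most $2\epsilon$. Integrating over $y$ and using symmetry gives $|\mathbb Eg-\mathbb Eg'|\le1/T+2\epsilon$. A best member $S^*$ of $\mathcal G_1$ is thus within $K(1/T+2\epsilon)$ of opt.

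*The estimates.* Condition on the history before phase $j$. The values recorded for $(k,c)$ are i.i.d. By Lemma 2, their mean is within $18D\epsilon$ of $1-\nu_k(J)$ for every $J\in c$, and their second moment is at most $64D^2/v_k(c)$.

By Chebyshev's inequality, each group average is within $16D2^{-j}v_k(c)^{-1/2}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median has the same accuracy except with probability $e^{-\Lambda}$. The total failure probability, including that of (2), is at most
$$K\big(M+T(2N+1)^2\big)e^{-\Lambda}\le1/T.$$

If $c$ contains a level set of $g_{k,a}$, then $v_k(c)\ge u_k(a)$. Outside the failure event, every completed phase and every $S\in\mathcal G_j$ therefore satisfy
$$|\hat r(S)-r(S)|\le\sum_k\Big(16D2^{-j}u_k(a_k)^{-1/2}+18D\epsilon\Big)\le e_j.$$

*The regret.* It follows that $S^*$ is never eliminated, and that every member of $\mathcal G_j$ is within $4e_{j-1}$ of it. This holds for $j=1$ too, because $e_0\ge K$. The last phase $j^*$ satisfies $8\Lambda4^{j^*-1}\le T$. Hence
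$$\begin{aligned}\mathrm{Reg}(T)&\le K+KN+K(1+2\epsilon T)+72KD\epsilon T+\sum_{j\le j^*}8\Lambda4^j\cdot256KD2^{-j}\\&=O\big(K\Lambda\sqrt T+KD\sqrt{\Lambda T}\big).\qquad∎\end{aligned}$$

### 4.3 Discussion on the Regret Bound

**Why the number of budgets disappears.** A pseudo-reward resolves each ambiguous observation optimistically, and the resulting bias does not shrink with more data. In (1), the ambiguities of different budgets cancel exactly. Lemma 2 obtains this cancellation with second moment $O(\log^2T)$, however often the chains cross.

**What the theorem does not give.** Chain Elimination searches over allocations, and we do not claim that it runs in polynomial time. It also uses exact rewards, as the pseudo-rewards computed from known functions in [1, 3] do.

## 5 CENSORED REWARD SETTING

We now allow flat parts, as in $\min(a,x)$ or the reward $\max(a-x,0)$ of [2]. Assume that the instance is single-peaked and that every $f_k(a,\cdot)$ is $L$-Lipschitz, for a known $L\ge1$. We still assume nothing about the dependence on $a$.

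As in [1], we use an offline oracle. Given nonnegative indices $U_k(a)$, it returns an allocation whose total index is at least $\alpha$ times the supremum over $\mathcal F$, where $0<\alpha\le1$.

### 5.1 The Level-Set UCB Algorithm

The following quantities are maintained for each entity, and we drop the index $k$.

Let $n=\lceil LT\rceil$, and round the state up to $\bar X\in\{1/n,\dots,1\}$. This changes any reward by at most $1/T$. The unknown parameter is the vector $\theta_i=\Pr(\bar X\le i/n)$, $0\le i\le n$.

For $y\in[0,1]$, the set $\{1\le i\le n:g_a(i/n)\ge y\}$ is either empty or of the form $\{l+1,\dots,m\}$. Set $\phi_a(y)=0$ in the first case and $\phi_a(y)=\mathbf e_m-\mathbf e_l$ in the second. Then
$$\Pr(g_a(\bar X)\ge y)=\langle\phi_a(y),\theta\rangle.$$

Write $\phi_t=\phi_{a_t}$ and $Y_t=g_{a_t}(X_t)$. We regress on all levels at once:
$$G_t=\int_0^1\phi_t(y)\phi_t(y)^\top dy,\qquad V_t=\frac1n\mathrm{Id}+\sum_{s\le t}G_s,\qquad \hat\theta_t=V_t^{-1}\sum_{s\le t}\int_0^{Y_s}\phi_s(y)\,dy.$$
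Let $\|h\|_V^2=h^\top Vh$, and define
$$\Gamma=\Big(8\lceil\log_2T\rceil\sqrt{(L+2)\ln(n+1)}+4\Big)^2,\qquad\beta=2+\sqrt{\Gamma+2\ln(KT)}.$$

In round $t$, the index of $a$ is its largest expected reward over all distributions on the grid whose distribution function $\vartheta$ satisfies $\|\vartheta-\hat\theta_{t-1}\|_{V_{t-1}}\le\beta$. If there is no such distribution, the index is $1$. Each index is the value of a convex program in $n+1$ variables. The algorithm plays the oracle's output for these indices.

**Theorem 2.** On every $L$-Lipschitz single-peaked instance, Level-Set UCB satisfies
$$\mathrm{Reg}_\alpha(T)=O\big(KL\sqrt T\log^3(KLT)\big).$$
If every positive value of $\alpha\,\mathrm{opt}-r(S)$ is at least $\Delta\in(0,K]$, then also
$$\mathrm{Reg}_\alpha(T)=O\big(K^2L^2\log^6(KLT)/\Delta\big).$$

The usual elliptical potential bound scales with the dimension $n\ge T$, so it is of no use here. Instead we use the fact that each $G_t$ is a graph Laplacian with small degrees.

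### 5.2 A Potential Inequality for Laplacians

**Lemma 4.** Let $\omega_0,\dots,\omega_n>0$ have sum $W$. For $t\le T$, let $c_t$ be nonnegative weights on the unordered pairs of $\{0,\dots,n\}$. Assume that $c_t$ has total weight at most $1$ and that $\sum_jc_t(i,j)\le\omega_i$ for all $i$. Define
$$\mathcal E_t(h)=\sum_{\{i,j\}}c_t(i,j)(h_i-h_j)^2,$$
$$w_t=\sup\Big\{\sum_{\{i,j\}}c_t(i,j)|h_i-h_j|\ :\ \sum_{s\le t}\mathcal E_s(h)\le1\Big\}.$$
Then
$$\Big(\sum_{t\le T}w_t^2\Big)^{1/2}\le8\lceil\log_2T\rceil\sqrt{W\ln(n+1)}+4.$$

The proof runs a random walk through the graphs in reverse order. If $w_t$ is large, the walk's endpoint reveals the step taken in graph $t$. The endpoint can carry only $\ln(n+1)$ nats of information.

**Proof.** Fix $\eta\in(0,1/2]$. Let $P_t$ be the transition matrix with off-diagonal entries $\eta c_t(i,j)/\omega_i$. It is reversible for $\pi=\omega/W$, and its diagonal entries are at least $1/2$. Thus $Q_t=\mathrm{Id}-P_t$ is self-adjoint on $L^2(\pi)$, has spectrum in $[0,1]$, and satisfies
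$$\langle h,Q_th\rangle_\pi=\eta\,\mathcal E_t(h)/W.$$

Draw $R_T\sim\pi$, and then draw $R_{t-1}\sim P_t(R_t,\cdot)$ for $t=T,\dots,1$. Every $R_t$ has law $\pi$.

*Step 1: Functions of low energy change little along the walk.* Fix $t$, and fix $h$ with $\sum_{s\le t}\mathcal E_s(h)\le1$. Put $u_0=h$ and $u_s=P_su_{s-1}$. Let
$$\kappa=\langle h,h-u_{t-1}\rangle_\pi=\tfrac12\,\mathbb E\big(h(R_0)-h(R_{t-1})\big)^2.$$
Since $Q_s\preceq\mathrm{Id}-P_s^2$, telescoping gives
$$\sum_{s<t}\langle u_{s-1},Q_su_{s-1}\rangle_\pi\le\|h\|_\pi^2-\|u_{t-1}\|_\pi^2\le2\kappa.$$
By Cauchy–Schwarz,
$$\kappa=\sum_{s<t}\langle h,Q_su_{s-1}\rangle_\pi\le\sqrt{\eta/W}\,\sqrt{2\kappa},$$
so $\kappa\le2\eta/W$. With $v_i=\mathbb E[(h(R_0)-h_i)^2\mid R_{t-1}=i]$, this says
$$\sum_i\omega_iv_i\le4\eta.\tag{5}$$

*Step 2: The total information is small.* Let $q_i$ be the law of $R_0$ given $R_{t-1}=i$, and let $\bar q_i=\sum_jP_t(i,j)q_j$. Let $\delta_{ij}$ be the total variation distance between $q_i$ and $q_j$. Define
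$$\Psi_t(\eta)=\sum_{\{i,j\}}c_t(i,j)\,\delta_{ij}^2.$$
Using $P_t(i,i)\ge\sum_{j\ne i}P_t(i,j)$ and then Pinsker's inequality,
$$\begin{aligned}I(R_0;R_{t-1}\mid R_t)&=\sum_{i,j}\pi_iP_t(i,j)\,\mathrm{KL}(q_j\|\bar q_i)\\&\ge\sum_i\sum_{j\ne i}\pi_iP_t(i,j)\big[\mathrm{KL}(q_i\|\bar q_i)+\mathrm{KL}(q_j\|\bar q_i)\big]\ \ge\ \frac{2\eta}W\Psi_t(\eta).\end{aligned}$$
By the Markov property, the left side equals $I(R_0;R_{t-1})-I(R_0;R_t)$. Summing over $t$ gives
$$\sum_t\eta\,\Psi_t(\eta)\le\tfrac12W\ln(n+1).\tag{6}$$

*Step 3: Combining the two bounds.* Let $\mathcal C$ be the set of pairs with $\delta_{ij}<1/2$. For every vertex $z$,
$$(h_i-h_j)^2\le2(h_z-h_i)^2+2(h_z-h_j)^2.$$
Sum this against $\min(q_i(z),q_j(z))$, which has total mass $1-\delta_{ij}$. For pairs in $\mathcal C$ we get $(h_i-h_j)^2\le4(v_i+v_j)$. By (5) and the definition of $\Psi_t$,
$$\sum_{\{i,j\}\in\mathcal C}c_t(i,j)(h_i-h_j)^2\le16\eta,\qquad\sum_{\{i,j\}\notin\mathcal C}c_t(i,j)\le4\Psi_t(\eta).\tag{7}$$

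Apply this with $\eta_m=2^{-m}$ for $1\le m\le m^*=\lceil\log_2T\rceil$, obtaining sets $\mathcal C_m$. Let $\mathcal C_0$ contain all pairs. It satisfies the first bound in (7) with $\eta_0=1$, because $\mathcal E_t(h)\le1$.

Every pair lies in $\mathcal C_{m^*}$ or in some $\mathcal C_{m-1}\setminus\mathcal C_m$. Apply Cauchy–Schwarz on each of these sets. Since $\Psi_t$ does not depend on $h$, we obtain
$$w_t\le\sum_{m=1}^{m^*}\sqrt{128\,\eta_m\Psi_t(\eta_m)}+4/\sqrt T.$$
The triangle inequality in $\ell^2$ and (6) finish the proof. ∎

### 5.3 Proof of Theorem 2

*Applying Lemma 4.* Fix an entity. For $l<m$, let $c_t(l,m)$ be the measure of the set of $y$ with $\phi_t(y)=\mathbf e_m-\mathbf e_l$. Then $\mathcal E_t(h)=h^\top G_th$.

A vertex $i$ with $0<i<n$ is an endpoint only when $y$ lies between $g_{a_t}(i/n)$ and $g_{a_t}((i+1)/n)$. Its degree is therefore at most $L/n$. Vertices $0$ and $n$ have degree at most $1$. Lemma 4 with $W\le L+2$ gives, for every sequence of budgets and every $h$,
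$$\sum_tw_t^2\le\Gamma,\qquad\int_0^1|\langle\phi_t(y),h\rangle|\,dy\le w_t\|h\|_{V_t}.\tag{8}$$

*Validity of the confidence set.* Let $\bar Y_t=g_{a_t}(\bar X_t)$ and
$$\xi_t=\int_0^1\big(\mathbb 1\{\bar Y_t\ge y\}-\langle\phi_t(y),\theta\rangle\big)\phi_t(y)\,dy.$$
Given the past and $a_t$, this vector has mean zero. The scalar factor in the integrand lies in $[-1,1]$. Hence $\|\xi_t\|_{V_t^{-1}}\le w_t$ by (8), and $\langle h,\xi_t\rangle^2\le h^\top G_th$ for every $h$.

Put $\Xi_t=\sum_{s\le t}\xi_s$ and $\zeta_t=\|\Xi_t\|_{V_t^{-1}}^2$. We have
$$V_{t-1}^{-1}-V_t^{-1}=V_t^{-1}\big(G_t+G_tV_{t-1}^{-1}G_t\big)V_t^{-1}\succeq V_t^{-1}G_tV_t^{-1}.$$
With $h=V_t^{-1}\Xi_{t-1}$, it follows that
$$\zeta_t\le\zeta_{t-1}-h^\top G_th+2\langle h,\xi_t\rangle+w_t^2.$$
By Hoeffding's lemma, $\exp\big(\tfrac12(\zeta_t-\sum_{s\le t}w_s^2)\big)$ is a supermartingale. Ville's inequality then gives $\zeta_t\le\Gamma+2\ln(KT)$ for all $t\le T$, except with probability $1/(KT)$.

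Next,
$$V_t(\hat\theta_t-\theta)=\Xi_t+\sum_{s\le t}\int_{\bar Y_s}^{Y_s}\phi_s(y)\,dy-\theta/n.$$
The last term has $V_t^{-1}$-norm at most $1$. So does the middle term, because its inner product with any $h$ is at most $\sum_{s\le t}\sqrt{h^\top G_sh/T}\le\|h\|_{V_t}$. Thus, with probability at least $1-1/T$, we have $\|\hat\theta_t-\theta\|_{V_t}\le\beta$ for all entities and rounds.

*The regret.* On this event, every index is at least the true mean minus $1/T$. Let $\vartheta$ attain the index of the budget played in round $t$.

Both $\vartheta$ and $\theta$ are distribution functions, so $|\langle\phi_t(y),\vartheta-\theta\rangle|\le1$. Therefore
$$\|\vartheta-\theta\|_{V_t}^2\le4\beta^2+1\le9\beta^2.$$
By (8), this index exceeds the true mean by at most $3\beta w_t+1/T$. The oracle guarantee now gives
$$\rho_t:=\max\{0,\ \alpha\,\mathrm{opt}-r(S_t)\}\le3\beta\sum_kw_{k,t}+2K/T.$$
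Consequently
$$\Big(\sum_t\rho_t^2\Big)^{1/2}\le K(3\beta\sqrt\Gamma+2)=O\big(KL\log^3(KLT)\big).$$
The first claim follows by Cauchy–Schwarz, and the second from $\rho_t\le\rho_t^2/\Delta$. The failure event adds at most $K$ to the regret. ∎

## 6 LOWER BOUNDS

**Theorem 3.** Let $T\ge2$. In each case below there are known reward functions for which every algorithm incurs the stated regret under some state distribution.

(a) For every $K$, with invertible $1$-Lipschitz rewards, $\mathrm{Reg}(T)\ge K\sqrt T/16$, even if the states are observed.

(b) For $K=1$, with continuous rewards consisting of three strictly monotone pieces, $\mathrm{Reg}(T)\ge T^{2/3}/256$.

(c) For $K=1$, with nondecreasing $T^{1/3}$-Lipschitz rewards, $\mathrm{Reg}(T)\ge T^{2/3}/256$.

**Proof of (a).** Take $\mathcal F=\{0,1\}^K$, $f_k(0,x)=x$ and $f_k(1,x)=1-x$. All entities share one Bernoulli state with mean $1/2\pm\delta$, where $\delta=1/(8\sqrt T)$.

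The two laws of the history have divergence at most $16\delta^2T=1/4$, so their total variation distance is below $1/2$. Averaged over the sign, each of the $KT$ choices is wrong with probability at least $1/4$. A wrong choice costs $2\delta$. ∎

**Proof of (b) and (c).** Use $A=\lceil T^{1/3}\rceil\ge2$ budgets, and put $\delta=1/(8A)$.

For (b), choose points
$$0=x_1<\dots<x_A<x_A'<\dots<x_1'<z'<z=1$$
and levels $0<y_1<\dots<y_A\le1/8$. For budget $b$, prescribe the following values.

- For $i<b$, set $h_b(x_i)=h_b(x_i')=y_i$.
- For $i>b$, set $h_b(x_i)=h_b(x_i')=y_i+1/4$.
- Set $h_b(x_b)=h_b(z)=y_b+1/4$ and $h_b(x_b')=h_b(z')=y_b$.

Insert the value $1/2$ between $x_A$ and $x_A'$, and the value $0$ between $x_1'$ and $z'$. Linear interpolation gives a function with three strictly monotone pieces. Let $\mu_0$ put mass $1/4$ on each of $z$ and $z'$, and mass $1/(4A)$ on each $x_i$ and $x_i'$. Obtain $\mu_a$ by moving mass $\delta$ from $x_a'$ to $x_a$.

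For (c), let $h_b$ be $0$ up to $(b-1)/A$, equal to $1/4$ from $b/A$ onward, and linear in between. Let $\mu_0$ spread mass $1/2$ evenly over $\{0,1/A,\dots,1\}$ and put an extra $1/4$ on each of $0$ and $1$. Obtain $\mu_a$ by moving mass $\delta$ from $(a-1)/A$ to $a/A$.

In both cases set $f(b,\cdot)=h_b+1/2-\mathbb E_{\mu_0}h_b$, which takes values in $[0,1]$. All budgets have mean $1/2$ under $\mu_0$.

Passing from $\mu_0$ to $\mu_a$ leaves the reward law of every $b\ne a$ unchanged. For budget $a$, it raises the mean by $\delta/4$ and moves mass $\delta\le1/16$ between two reward values, each of probability at least $1/4$. Bounding KL by $\chi^2$, the divergence from the old law to the new one is at most
$$\frac{\delta^2}{1/4+\delta}+\frac{\delta^2}{1/4-\delta}.$$
A direct estimate is slightly better. If the two probabilities are $m,m'\ge1/4$, the divergence is $-m\ln(1+\delta/m)-m'\ln(1-\delta/m')$. Since $-\ln(1+v)\le-v+v^2$ for $|v|\le1/2$, this is at most $\delta^2/m+\delta^2/m'\le8\delta^2$.

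Let $N_a$ be the number of plays of $a$. The chain rule, Pinsker's inequality and Jensen's inequality give
$$\frac1A\sum_a\mathbb E_{\mu_a}N_a\le\frac TA+T\sqrt{\frac{4\delta^2T}A}\le\frac{3T}4.$$
Under some $\mu_a$, the regret is therefore at least $(\delta/4)(T/4)=T/(128A)\ge T^{2/3}/256$. ∎

Part (a) is a worst-case statement, so it is compatible with bounded regret on fixed instances as in [1].

## 7 CONCLUDING REMARKS

For worst-case regret, invertibility is not the dividing line. Rewards with two strictly monotone pieces have the same minimax rate as observed states, up to logarithmic factors, whatever the budget set. With three pieces this fails. Flat parts preserve the square-root rate when rewards are Lipschitz in the state, and in that case an index policy suffices.

Three questions are left open here. The first is whether the bound of Theorem 1 can be attained with polynomially many oracle calls. The second is the optimal dependence on $L$ in Theorem 2. The third is whether Theorem 2 extends to a bounded number of peaks, where the graphs of Lemma 4 become hypergraphs.
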